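# Chunked Classification: Weight Averaging Closes Half of the Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Storkey found that training on identically distributed chunks, one at a time, is much worse than training offline, and that averaging the end-of-chunk weights recovers part of the loss. We ask how large a part it can recover, and answer this for linear classification of noiseless Gaussian data. Suppose $N$ examples in dimension $d$ arrive in chunks of size $S$, and each chunk is trained to small cross-entropy starting from the previous weights. The final weights then have test error of order $\min\{d/S,(d/N)^{1/3}\}$, against $d/N$ offline. The error of the per-chunk mean is of the order of the geometric mean of these two numbers, at every chunk size. So averaging closes half of the gap on a logarithmic scale, and we prove that no other fixed weighting of the checkpoints has a better rate. The remaining half can be closed by rescaling the weights between chunks. The proofs apply to a class of training rules that includes multi-epoch SGD, sequential max-margin and the margin perceptron.

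## 1 Introduction

How much of the accuracy lost to chunking can weight averaging win back? In the *chunking setting* of Lee & Storkey (2024), a learner fits one chunk of data at a time and never returns to it. All chunks have the same distribution. In their experiments the learner reaches perfect accuracy on each chunk, forgets much of it, and ends well below offline accuracy. Evaluating the mean of the end-of-chunk weights helps, usually at least as much as an exponential moving average (EMA), but a gap remains.

Their theoretical support for averaging concerns least squares, where each chunk has a unique solution that ignores the previous weights. Their experiments are different, because a classifier can fit a chunk in many ways and the starting point decides which one it finds. We analyse this warm-started process in the simplest classification problem, learning a halfspace from Gaussian inputs. With $k$ chunks and $N=kS$, the answer depends on the *effective chunk size*

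$$S_{\rm eff}=\max\{S,S_*\},\qquad S_*=d^{2/3}N^{1/3}.$$

| Predictor | Order of test error | When $S\le S_*$ | When $S\ge S_*$ |
|---|---|---|---|
| Final weights | $d/S_{\rm eff}$ | $(d/N)^{1/3}$ | $d/S$ |
| Per-chunk mean | $d/\sqrt{S_{\rm eff}N}$ | $(d/N)^{2/3}$ | $d/(S\sqrt k)$ |
| Offline training, or rescaling | $d/N$ | $d/N$ | $d/N$ |

Our contributions are:

- Matching upper and lower bounds for plain training at every chunk size. They exhibit a polynomial chunking gap without label noise, misspecification or non-convexity.
- The order of the error of every average that weights recent chunks at least as heavily as older ones, and a proof that the mean is optimal among all fixed averages. This is the main result.
- A proof that the rest of the gap can be removed with no additional memory.

## 2 Preliminaries and Related Work

Evron et al. (2023) showed that weakly regularised continual classification reduces to *sequential max-margin*, which projects the weights onto the set of vectors with margin at least one on the current task. They bound forgetting for a finite set of recurring tasks in terms of the joint margin. Jung et al. (2025) treat gradient descent, Schliserman et al. (2026) treat homogeneous networks, and Schliserman & Koren (2026) give last-iterate rates for random projections. These analyses use a point that fits all tasks with a margin. A Gaussian stream has no such point, and the resulting growth of the weights drives our results. Karpel et al. (2026) derive high-dimensional limits for regularised continual classification over a fixed number of tasks. Our bounds are uniform in the number and size of the chunks.

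The case $S=1$ is related to classical work on the perceptron. The exponent $1/3$ for its last iterate appears in the upper bound of Baum (1990) and in the statistical physics analyses of Biehl & Riegler (1994) and Barkai et al. (1994). Those analyses also find that a suitable learning rate gives exponent $1$, and Dasgupta et al. (2009) prove nearly this rate for a modified perceptron. Our rescaling result carries this idea over to whole chunks. The optimal offline rate is $d/N$ (Long, 1995; 2003).

Averaging iterates is also classical (Polyak & Juditsky, 1992; Freund & Schapire, 1999). In Polyak–Juditsky theory averaging attains the offline rate, whereas here it provably does not. Hess et al. (2026) find empirically that even an ensemble of all checkpoints falls short of joint training. We know of no earlier proof of the exponent $2/3$, of the threshold $S_*$, or of the geometric-mean law.

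## 3 The Chunking Setting for Halfspaces

Fix a unit vector $\theta\in\mathbb R^d$. Examples are independent, with $x\sim\mathcal N(0,I_d)$ and $y=\operatorname{sign}\langle\theta,x\rangle$. The learner uses them through $z=yx$, and $\langle w,z\rangle$ is the *margin* of $w$ on an example. Since $z$ is independent of $y$, balancing the classes within chunks would change nothing. The test error is $\operatorname{err}(w)=\angle(w,\theta)/\pi$.

We start at $w_0=0$ and obtain $w_t$ by applying a fitting rule to $w_{t-1}$ and chunk $t$. A *fitting rule* with constant $M\ge1$ is a measurable map from weights $w$, a chunk $z_1,\dots,z_S$ and an independent random seed to new weights $w'$, such that:

- **(F1)** $w'-w=\sum_i\lambda_iz_i$ with all $\lambda_i\ge0$.
- **(F2)** $\langle w',z_i\rangle\ge1$ for all $i$.
- **(F3)** $\|w'\|^2-\|w\|^2\le2M\sum_i\lambda_i$, for the same $\lambda$.
- **(F4)** For each seed, the map commutes with orthogonal transformations.

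Condition (F3) is the inequality behind the perceptron convergence theorem (Novikoff, 1962). Appendix B verifies the conditions for three rules:

1. **SGD on the cross-entropy**, with any mini-batch size and a small learning rate, run on each chunk until its total loss is at most a fixed $\varepsilon_0\le1/(6S)$. Here $M=6$, after a change of units.
2. **Sequential max-margin**, with $M=1$.
3. **The margin perceptron**, run on each chunk until it stops updating, with $M=3/2$.

Throughout, $c$ and $C$ are positive constants that depend only on $M$ and may change between appearances. We write $f\asymp g$ for $cg\le f\le Cg$. We assume

$$Cd\le N\le e^{cd},\tag{H}$$

and place no other restriction on $S$ or $k$. In particular, chunks may be smaller than the dimension.

## 4 Analysis of Plain Training

**Theorem 1** (proved in Appendix D). *For any fitting rule, with probability at least $1-e^{-cd}$,*

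$$\operatorname{err}(w_k)\asymp \frac d{S_{\rm eff}}=\min\Big\{\frac dS,\Big(\frac dN\Big)^{1/3}\Big\}.$$

*If $k\ge C$, then on the same event $w_k$ misclassifies at least a fraction $cd/S_{\rm eff}$ of the $N$ training examples.*

Taking $k=1$ gives the offline rate $d/N$. Above $S_*$, the whole stream is worth no more than its last chunk, up to a constant. Below $S_*$, the chunk size no longer affects the rate. The second statement shows that the learner forgets: every example was once classified correctly, yet the final training error is at least a constant times the test error.

Informally, the mechanism is as follows. The demand for a fixed margin keeps the component of $w_t$ orthogonal to $\theta$ at constant length, while its direction keeps changing. The error falls only because the component along $\theta$ grows, and it grows slowly. Near the end of training, the orthogonal direction is renewed about once every

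$$\ell=\lceil S_{\rm eff}/S\rceil$$

chunks.

## 5 Per-Chunk Weight Averaging

Let $\bar w=\sum_{t=1}^kp_tw_t$ for deterministic $p_t\ge0$ summing to one. The average is used only for prediction. Cut $\{1,\dots,k\}$ into blocks $J_1,J_2,\dots$ of length $\ell$, counting backwards from $k$, so that only the earliest block may be incomplete. Put $P_j=\sum_{t\in J_j}p_t$.

**Theorem 2** (proved in Appendix E). *For any fitting rule:*

*(i) If $p_1\le\dots\le p_k$, then*
$$\mathbb E\operatorname{err}(\bar w)\asymp\frac d{S_{\rm eff}}\Big(\sum_jP_j^2\Big)^{1/2}.$$

*(ii) For every choice of $p$,*
$$\mathbb E\operatorname{err}(\bar w)\ge \frac{c\,d}{\sqrt{S_{\rm eff}N}}.$$

For the mean, $\sum_jP_j^2\asymp\ell/k\asymp S_{\rm eff}/N$. The mean therefore attains the lower bound in (ii), and

$$\big(\text{error of the mean}\big)^2\asymp\big(\text{error of the final weights}\big)\times\big(\text{offline error}\big).$$

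This is the sense in which averaging closes half of the gap.

An EMA with parameter $\beta$ has $p_t\propto\beta^{k-t}$ and window $W=\min\{k,1/(1-\beta)\}$. Summing the geometric series gives $\sum_jP_j^2\asymp\min\{1,\ell/W\}$. An EMA with fixed $\beta$ thus gains at most a constant factor over the final weights. The gain of the mean, $\sqrt{N/S_{\rm eff}}$, is unbounded. This ordering agrees with the experiments of Lee & Storkey (2024).

### 5.1 Closing the Remaining Gap

The other half of the gap comes from the fixed margin. Scaling up the weights between chunks makes that margin smaller in relative terms.

**Theorem 3** (proved in Appendix F). *There are a constant $\Gamma$ and a time $t_0\asymp\max\{1,d/S\}$ with the following property. Before each chunk $t>t_0$, multiply the weights by a deterministic $f_t>0$, where $f_{t_0+1}\cdots f_t\ge\Gamma t/t_0$ for all $t_0<t\le k$. Then, for any fitting rule, $\operatorname{err}(w_k)\le Cd/N$ with probability at least $1-e^{-cd}$.*

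One may multiply once by $2\Gamma$ and afterwards by $t/(t-1)$. A single multiplication by $\Gamma k/t_0$ also works. The rescaled learner still fits every chunk perfectly, so in this model perfect training accuracy is not itself the cause of the gap.

## 6 Conclusions

For noiseless Gaussian halfspaces, plain chunked training has the accuracy of offline training on $S_{\rm eff}$ examples. Averaging raises this number to $\sqrt{S_{\rm eff}N}$, and no fixed average raises it further. Rescaling raises it to $N$. It would be useful to test whether controlling the scale of the logits between chunks also complements averaging in deep networks.

## Appendix A: Limitations

The results concern linear classifiers and isotropic Gaussian inputs, and Theorem 2 uses the rotational symmetry in an essential way. We prove nothing about deep networks, and the constants are not optimised. Our SGD rule stops at a target loss, rather than after a fixed number of epochs. The lower bound for averages does not cover coefficients that are negative or depend on the data.

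## Appendix B: Examples of Fitting Rules

Properties (F1) and (F4) are immediate for the two iterative rules below. For sequential max-margin they follow from the optimality conditions and the uniqueness of the projection.

**Sequential max-margin.** Let $\Delta=w'-w$. Complementary slackness gives $\langle\Delta,w'\rangle=\sum_i\lambda_i$. Hence $\|w'\|^2-\|w\|^2=2\sum_i\lambda_i-\|\Delta\|^2$.

**Margin perceptron.** The rule adds $\eta z_i$ whenever $\langle w,z_i\rangle<1$, with $\eta=1/\max_i\|z_i\|^2$. Each update increases $\|w\|^2$ by at most $3\eta$.

**SGD on the cross-entropy.** Write $v$ for the unnormalised weights. Before each epoch, stop if $\sum_i\log(1+e^{-\langle v,z_i\rangle})\le\varepsilon_0$. Otherwise split the chunk into mini-batches, independently of the data, and for each in turn set

$$v\leftarrow v+\eta\sum_{i\in\text{batch}}\frac{z_i}{1+e^{\langle v,z_i\rangle}}.$$

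The rate $\eta>0$ is constant within a chunk, depends on it only through the norms $\|z_i\|$, and is at most $1/(S\max_i\|z_i\|^2)$. Define $m$ by $\log(1+e^{-m})=\varepsilon_0$ and put $w=v/m$. Then (F2) holds on stopping.

Consider an epoch $v'=v+\sum_i\nu_iz_i$ with initial margins $x_i$. No margin moves by more than one during the epoch, so

$$\eta/(1+e^{x_i+1})\le\nu_i\le\eta e^{1-x_i}.$$

Let $x_0=\log(S/\varepsilon_0)$. Since the rule did not stop, some $x_i<x_0$, and so $\sum_i\nu_i\ge\eta e^{-x_0}/4$. Using $xe^{-x}\le1/e$,

$$\sum_i\nu_i(x_i-2x_0)_+\le\eta Se^{-2x_0}=\eta\varepsilon_0e^{-x_0}\le\sum_i\nu_i.$$

Also $m\ge\log(1/(2\varepsilon_0))\ge\log 3S$, so $m\ge1$ and $x_0\le2m$. Therefore

$$\|v'\|^2-\|v\|^2\le\sum_i\nu_i(2x_i+1)\le(4x_0+3)\sum_i\nu_i\le11m\sum_i\nu_i.$$

Summing over epochs gives (F3) with $M=6$.

Both iterative rules terminate. The quantity $\langle v,\theta\rangle$ (or $\langle w,\theta\rangle$) grows at least linearly in the sum of the coefficients, while the squared norm grows at most linearly. The sum is therefore bounded, and each update or epoch adds at least a fixed amount to it.

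## Appendix C: Analysis of the Trajectory

### C.1 Notation and tools

A statement holds *typically* if it fails with probability at most $Ce^{-cd}$. We combine $O(k^3)$ such statements. If the constant in the exponent of (H) is small enough, they hold together with probability $1-e^{-cd}$. Condition (H) also forces $d$ to be large. Besides Chernoff bounds, we use two published results.

**Gordon's inequality** (Gordon, 1988). Let $T$ be a closed subset of the unit sphere of $\mathbb R^S$. Let $G\in\mathbb R^{n\times S}$ and $\xi\in\mathbb R^S$ be standard Gaussian. With probability at least $1-e^{-x^2/2}$,
$$\min_{\lambda\in T}\|G\lambda\|\ge\sqrt{n-1}-\mathbb E\max_{\lambda\in T}\langle\lambda,\xi\rangle-x.$$

**The VC inequality** (Vershynin, 2018, Section 8.3, with bounded differences). For $n$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-2nx^2}$, the empirical and true measures of every halfspace differ by at most $C\sqrt{d/n}+x$.

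Write $w_t=a_t\theta+b_t$ with $b_t\perp\theta$, and $b_t=\rho_t\omega_t$ with $\rho_t=\|b_t\|$. Fix a unit vector $\omega_0\perp\theta$, and set $\omega_t=\omega_{t-1}$ if $\rho_t=0$. Let $\varphi_t\in[0,\pi]$ be the angle between $\omega_{t-1}$ and $\omega_t$. Let $\Delta_t=w_t-w_{t-1}$, and let $\mathcal F_t$ be generated by the first $t$ chunks and seeds.

Within chunk $t$, a superscript $\perp$ denotes the component orthogonal to both $\theta$ and $\omega_{t-1}$. We write

$$z_i=u_i\theta+s_i\omega_{t-1}+\zeta_i,\qquad q_t=\|\Delta_t^\perp\|=\|w_t^\perp\|=\rho_t\sin\varphi_t.$$

Given $\mathcal F_{t-1}$, the variables $u_i,s_i,\zeta_i$ are independent. The $u_i$ are half-normal, the $s_i$ are standard normal, and the $\zeta_i$ are standard Gaussian in dimension $d-2$. In particular, the pairs $(u_i,s_i)$ are i.i.d. across all chunks. We have $\mathbb P(u\le\delta)\le\delta$ for all $\delta>0$, and $\mathbb P(u\le\delta)\ge0.68\,\delta$ for $\delta\le1$.

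By (F1) and (F2), $a_t$ is nondecreasing and $a_1>0$. With $\Delta=w'-w$, condition (F3) reads

$$\tfrac12\|\Delta\|^2\le\sum_i\lambda_i\big(M-\langle w,z_i\rangle\big).\tag{1}$$

### C.2 One chunk

**Lemma 1.** *There is $C_1\ge1$ such that the following holds typically, for any fixed $n$ examples and $\delta\le1$ with $n\delta\ge C_1d$. For every unit $\omega\perp\theta$, at least $n\delta/20$ of the examples have $\langle z,\theta\rangle\le\delta$ and $\langle z,\omega\rangle\le-1$.*

*Proof.* Typically at least $n\delta/2$ examples have $\langle z,\theta\rangle\le\delta$. Their components orthogonal to $\theta$ are independent standard Gaussians. Apply the VC inequality to them, noting that $\mathbb P(s\le-1)>0.15$. ∎

Let $\psi(x)=\mathbb E(x+\xi)_+^2$ for a standard normal $\xi$. This function is increasing and at least $x_+^2$. For a constant $Q\ge1$ and an $\mathcal F_{t-1}$-measurable $L>0$, define

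$$h_i=2M+Q|s_i|-Lu_i,\qquad Y_t(Q,L)=\sum_{i=1}^S\psi(h_i+|s_i|).$$

The sum $Y_t$ is a soft count of the examples near the decision boundary.

**Lemma 2.** *(a) There are $\kappa_Q,C_Q>0$ such that $\mathbb E[e^{\kappa_Q\psi(h_i+|s_i|)}\mid\mathcal F_{t-1}]\le1+C_Q/L$.*

*(b) Typically, if $Y=Y_t(Q,L)\le d/16$, then every $\Delta=\sum_i\lambda_iz_i$ with $\lambda\ge0$ and $\langle\lambda,h\rangle\ge\|\Delta\|^2/2$ satisfies*
$$\|\Delta\|^2\le16Y/d,\qquad|\langle\Delta,\omega_{t-1}\rangle|\le2\sqrt{Y/d}\;\|\Delta^\perp\|.$$

*Proof.* (a) Let $Z=2M+(Q+1)|s_i|+\xi$. By Jensen's inequality, the expectation is at most
$$\mathbb Ee^{\kappa(Z-Lu_i)_+^2}\le1+L^{-1}\,\mathbb E\big[Z_+e^{\kappa Z^2}\big].$$
The last expectation is finite for small $\kappa$.

(b) Condition on the past and on all $(u_i,s_i)$. Let $T=\{\lambda\ge0:\|\lambda\|=1,\ \langle\lambda,h\rangle\ge0\}$; if it is empty, the claim is trivial. For $\lambda\in T$,
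$$\langle\lambda,\xi\rangle\le\langle\lambda,\xi+h\rangle\le\|(\xi+h)_+\|.$$
Hence $\mathbb E\max_T\langle\lambda,\xi\rangle\le\sqrt Y\le\sqrt d/4$. Apply Gordon's inequality to the $\zeta_i$ with $x=\sqrt d/8$. It gives $\|\Delta^\perp\|\ge\sqrt d\,\|\lambda\|/2$ for all the $\lambda$ in question. Both $\langle\lambda,h\rangle$ and $|\langle\lambda,s\rangle|$ are at most
$$\sum_i\lambda_i(h_i+|s_i|)\le\|\lambda\|\sqrt Y\le2\sqrt{Y/d}\,\|\Delta^\perp\|.$$
Both claims follow, since $\langle\Delta,\omega_{t-1}\rangle=\langle\lambda,s\rangle$. ∎

For deterministic $L$ and a fixed set $J$ of chunks, part (a) gives

$$\mathbb P\Big(\sum_{t\in J}Y_t(Q,L)\ge x\Big)\le\exp\big(C_Q|J|S/L-\kappa_Qx\big).\tag{2}$$

For a single chunk the same bound holds conditionally on the past.

**Lemma 3.** *Let $I\subseteq\{1,\dots,S\}$ be determined by the past and the pairs $(u_i,s_i)$. Typically $\|\sum_{i\in I}\zeta_i\|^2\le2d|I|$. Suppose also that $|I|\le d$, and that $u_i\le1$ and $|s_i|\le2$ on $I$. Then every $\Delta$ with $\langle\Delta,z_i\rangle\ge x\ge0$ on $I$ satisfies $\|\Delta\|^2\ge x^2|I|/(7d)$.*

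*Proof.* The first claim is a chi-square tail bound. For the second, $x|I|\le\|\Delta\|\,\|\sum_Iz_i\|$ and $\|\sum_Iz_i\|^2\le5|I|^2+2d|I|\le7d|I|$. ∎

The next lemma provides the force that pulls the weights towards the line through $\theta$.

**Lemma 4.** *There are constants $\rho_*,C_0\ge1$ and $\kappa>0$ with the following property. Put $B=C_0\max\{1,S/d\}$, and let $L\ge B$ be $\mathcal F_{t-1}$-measurable. There is an $\mathcal F_t$-measurable $X_t$ with $\mathbb E[e^{\kappa X_t}\mid\mathcal F_{t-1}]\le1$ such that the following holds typically.*

*Let $w=a\theta+\rho\omega_{t-1}$ with $a,\rho\ge0$, and let $w'=w+\Delta$ satisfy (F1) and (F3) on chunk $t$. Then*
$$\|w'-L\theta\|^2-\|w-L\theta\|^2\le32(1+\rho)\frac{Y_t(1,L)}d-\frac{\|\Delta\|^2}{2(1+\rho)}.\tag{3}$$

*If also $a\le L$ and $w'$ has nonnegative margins on the chunk, then*
$$\|w'-L\theta\|^2-\|w-L\theta\|^2\le(1+\rho)\Big(Z_t(\rho)-\frac S{dL}\Big).\tag{4}$$

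*Here $Z_t(\rho)=3$ for $\rho<\rho_*$, and $Z_t(\rho)=\min\{3,X_t/d\}$ otherwise.*

*Proof.* Write $Y=Y_t(1,L)$, $\Lambda=\sum_i\lambda_i$ and $b=\rho\omega_{t-1}$. For large $C_0$, (2) shows that typically $Y\le d/16$.

Let $v=L\theta+b/(1+\rho)$. Let $v^*$ be its projection onto the set of vectors with all margins at least $2M$, and put $D=\|v^*-v\|$. By the optimality conditions, $v^*-v=\sum_i\lambda_i'z_i$ with $\lambda'\ge0$ and
$$D^2=\sum_i\lambda'_i(2M-\langle v,z_i\rangle)\le\langle\lambda',h\rangle.$$
Lemma 2(b) with $Q=1$ gives $D^2\le16Y/d$.

Since $\langle\Delta,v^*\rangle\ge2M\Lambda$, we have $\langle\Delta,v\rangle\ge2M\Lambda-D\|\Delta\|$. Since $a\langle\Delta,\theta\rangle\ge0$, (1) gives $2\langle\Delta,b\rangle\le2M\Lambda-\|\Delta\|^2$. Together these yield
$$2L\langle\Delta,\theta\rangle=2\langle\Delta,v\rangle-\frac{2\langle\Delta,b\rangle}{1+\rho}\ge2M\Lambda-2D\|\Delta\|+\frac{\|\Delta\|^2}{1+\rho}.$$
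By (F3), the left side of (3) is at most
$$2M\Lambda-2L\langle\Delta,\theta\rangle\le2D\|\Delta\|-\frac{\|\Delta\|^2}{1+\rho}\le2(1+\rho)D^2-\frac{\|\Delta\|^2}{2(1+\rho)}.$$
This proves (3). It also proves (4) with $3$ in place of $Z_t(\rho)$, because $32Y/d\le2$ and $S/(dL)\le1$.

Next define
$$I=\{i:u_i\le\rho_*/(2L),\ -2\le s_i\le-1\},\qquad X_t=32Y-|I|/224+S/L.$$
We will take $C_0\ge\rho_*$, so that each index lies in $I$ with probability at least $c\rho_*/L$. Let $\kappa=\kappa_1/64$. By Cauchy–Schwarz and Lemma 2(a), the $i$th term of $32Y-|I|/224$ has $\kappa$-exponential moment at most $\exp((C-c\rho_*)/L)$. Choose $\rho_*$ so that this is at most $e^{-\kappa/L}$. Then $\mathbb E[e^{\kappa X_t}\mid\mathcal F_{t-1}]\le1$. Finally, choose $C_0$ so large that typically $|I|\le d$.

If $\rho\ge\rho_*$ and $a\le L$, the margins of $w$ on $I$ are at most $\rho_*/2-\rho\le-(1+\rho)/4$. Those of $w'$ are nonnegative, so Lemma 3 gives $\|\Delta\|^2\ge(1+\rho)^2|I|/(112d)$. Substituting into (3) completes the proof of (4). ∎

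**Lemma 5.** *Given $C'$, choose $Q\ge2$ with $Q^2\ge C'+4(1+Q)$. Let $r_t\ge0$ be adapted, and let $Z_t$ be as in Lemma 4. Typically, the following holds for every time $\tau$ and every sequence $U_t\ge r_t^2$. Suppose that*

- *$U_j\le C'$ for $j=\tau$ and for every $j>\tau$ with $r_j<\rho_*$, and*
- *$U_t\le U_{t-1}+(1+r_{t-1})Z_t(r_{t-1})$ whenever $t>\tau$ and $r_{t-1}\le Q$.*

*Then $r_t\le Q$ for all $\tau\le t\le k$.*

*Proof.* Let $\chi_t=\min\{1,(1+r_{t-1})/(1+Q)\}$. By Jensen's inequality, $\mathbb E[e^{\kappa\chi_tX_t}\mid\mathcal F_{t-1}]\le1$. So typically $\sum\chi_tX_t\le d$ over every interval of times.

We have $r_\tau\le Q$. Suppose that $r_\tau,\dots,r_{t-1}\le Q$. Let $j$ be the last time in $[\tau,t-1]$ with $r_j<\rho_*$, or $j=\tau$ if there is none. Then
$$r_t^2\le U_t\le U_j+3(1+Q)+\frac{1+Q}d\sum_{i=j+2}^t\chi_iX_i\le Q^2.\qquad∎$$

### C.3 Many chunks

For a time $n$, put

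$$\alpha_n=nS/d,\qquad A_n=\max\{S/d,\alpha_n^{1/3}\},\qquad\mu_n=S/(dA_n),\qquad\ell_n=\lceil1/\mu_n\rceil.$$

Thus $A_k=S_{\rm eff}/d$ and $\ell_k=\ell$. The sequence $\mu_n\le1$ is nonincreasing, and $\mu_{n+1}\ge\mu_n/2$. Also $n\mu_n=\alpha_n/A_n=\min\{n,\alpha_n^{2/3}\}$. The *blocks of horizon $n$* are the intervals $J_1,J_2,\dots$ of length $\ell_n$, counted backwards from $n$.

**Proposition 6.** *There are constants $Q,C_*$ and $\varepsilon\in(0,1)$ such that typically the following statements hold, the last two for every $n\le k$ with $\alpha_n\ge C_*$.*

*(a) $\rho_t\le Q$ for all $t\le k$, and $a_t\asymp A_t$ whenever $\alpha_t\ge C_*/2$.*

*(b) $\sum_{t\in J}q_t^2\ge c$ for each complete block $J$ of horizon $n$. If $\mu_n\ge\varepsilon/2$, then $q_t\ge c$ for all $t\le n$.*

*(c) If $\mu_n<\varepsilon$, then $r=\lfloor n/(4\ell_n)\rfloor\ge4$. On each of $J_1,\dots,J_{r+1}$ we have $\rho_t\ge c$, $\varphi_t\le\pi/6$ and $\sum_t\sin^2\varphi_t\le C$.*

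*Proof.* **Step 1: $\rho_t$ is bounded.** Let $U_t=\rho_t^2+(B-a_t)_+^2$, the squared distance from $w_t$ to the ray $\{a\theta:a\ge B\}$. Applying (4) with $L=\max\{a_{t-1},B\}$ gives
$$U_t\le\|w_t-L\theta\|^2\le U_{t-1}+(1+\rho_{t-1})Z_t(\rho_{t-1}).$$
If $S\le C_1d$, then $B$ is bounded by a constant, and Lemma 5 applies with $\tau=0$ and $r_t=\rho_t$.

If $S>C_1d$, apply Lemma 1 to each chunk with $\delta=C_1d/S$. With (F2) it gives
$$1+\rho_t\le C_1a_td/S\qquad(t\ge1).\tag{5}$$
Hence $\rho_t\le C$ as long as $a_t<B$. Let $\tau$ be the first time with $a_\tau\ge B$, if there is one. Then
$$\|w_\tau-B\theta\|^2\le U_{\tau-1}+3(1+\rho_{\tau-1})\le CB^2.$$
So $a_\tau\le CB$, and (5) gives $\rho_\tau\le C$. From time $\tau$ onwards $U_t=\rho_t^2$, and Lemma 5 applies.

**Step 2: the growth of $a_t$.** Fix $t$ with $\alpha=\alpha_t\ge1$, and let $L=\max\{B,\alpha^{1/3}\}\asymp A_t$. Sum (3) over the first $t$ chunks, using Step 1 and (2). This gives
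$$\|w_t-L\theta\|^2+c\sum_{j\le t}\|\Delta_j\|^2\le L^2+C(\alpha/L+1)\le CL^2.\tag{6}$$
In particular, $a_t\le CA_t$.

For the lower bound, let $\eta\le1$ be a small constant and $L'=\eta\alpha^{1/3}$. First suppose $L'\ge B$, so that $L=\alpha^{1/3}$. In chunk $j$, let
$$I_j=\{i:u_i\le1/(2L'),\ -2\le s_i\le-1\}.$$
Typically $|I_j|\le d$ for each $j$, and $\sum_{j\le t}|I_j|\ge ctS/L'$. If $a_t\le L'$, the margins of $w_{j-1}$ on $I_j$ are at most $1/2$ for all $j\le t$. Then (F2) and Lemma 3 give
$$\sum_{j\le t}\|\Delta_j\|^2\ge\sum_{j\le t}\frac{|I_j|}{28d}\ge\frac{c\,\alpha^{2/3}}\eta.$$
For small $\eta$ this contradicts (6). Hence $a_t>L'\ge cA_t$.

Now suppose $L'<B$. If $S>C_1d$, then $A_t\le CS/d\le Ca_t$ by (5). If $S\le C_1d$, this case cannot occur once $\alpha\ge(C_0C_1/\eta)^3$. This proves (a) for large $C_*$.

**Step 3: each block adds a new direction.** Choose a deterministic $L=CA_n\ge1$ that bounds $a_n$ as in (a). For $t\le n$, let
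$$I_t=\{i:u_i\le1/(4L),\ |s_i|\le1/(4Q)\}.$$
For $i\in I_t$, the components of $w_t$ along $\theta$ and $\omega_{t-1}$ contribute at most $1/2$ to the margin. So (F2) forces $\langle w_t^\perp,\zeta_i\rangle\ge1/2$. Summing over $I_t$ and using Lemma 3 gives $q_t^2\ge|I_t|/(8d)$.

The $|I_t|$ are independent binomial variables with mean at least $c\mu_nd$. Chernoff bounds now give (b). The constant for complete blocks does not depend on $\varepsilon$, which we choose next.

**Step 4: small steps.** Suppose $\mu_n<\varepsilon<1$. Then $n\mu_n=\alpha_n^{2/3}$, so $n\ge16\ell_n$ for large $C_*$. Thus $r\ge4$, and every $t\in J_1\cup\dots\cup J_{r+2}$ has $t-1\ge n/2$. For these $t$, part (a) gives $a_{t-1}\ge L$ for a deterministic $L=cA_n$.

Put $Y_t=Y_t(Q,L)$. By (2), typically $\sum_{t\in J}Y_t\le Cd$ on each of these blocks. For any constant $\gamma\le1/16$, (2) also shows that typically every $Y_t\le\gamma d$, provided $\varepsilon$ is small enough in terms of $\gamma$.

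By (1), Lemma 2(b) applies to $\Delta_t$. Therefore
$$\begin{aligned}\rho_t^2&=(\rho_{t-1}+\langle\Delta_t,\omega_{t-1}\rangle)^2+q_t^2\\&\ge\rho_{t-1}^2-4\rho_{t-1}q_t\sqrt{Y_t/d}+q_t^2\\&\ge(1-8Y_t/d)\rho_{t-1}^2+q_t^2/2\\&\ge e^{-16Y_t/d}\rho_{t-1}^2+q_t^2/2.\end{aligned}$$
For $t\in J_j$ with $j\le r+1$, iterate this from the start of $J_{j+1}$ and use (b). The result is $\rho_t\ge c_0$, with $c_0$ independent of $\gamma$ and $\varepsilon$.

Now fix $\gamma\le\min\{1/16,c_0^2/64\}$, and then fix $\varepsilon$. We obtain $\|\Delta_t\|\le4\sqrt\gamma\le\rho_t/2$, so $\varphi_t\le\pi/6$. Finally, $\sin^2\varphi_t=q_t^2/\rho_t^2\le16Y_t/(c_0^2d)$, and these terms sum to at most $C$ on each block. ∎

## Appendix D: Proof of Theorem 1

Take $n=k$ in Proposition 6. Part (a) gives $a_k\asymp A_k\ge1$ and $\rho_k\le Q$. Part (b) or (c) gives $\rho_k\ge c$. Hence
$$\operatorname{err}(w_k)=\pi^{-1}\arctan(\rho_k/a_k)\asymp1/A_k.$$

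For the second claim, take $\delta=c/A_k$ small enough that $a_k\delta<\rho_k$. Then $N\delta=cd\min\{k,\alpha_k^{2/3}\}$, which is at least $C_1d$ when $k$ and $N/d$ are large. Apply Lemma 1 to all $N$ examples, with $\omega=\omega_k$. At least $N\delta/20$ of them have margin at most $a_k\delta-\rho_k<0$. ∎

## Appendix E: Proof of Theorem 2

Write $\bar w=\bar a\theta+\bar b$. Let $\mathcal G$ be generated by $(a_t,\rho_t,\varphi_t)_{t\le k}$. Both $\bar a$ and the event $\mathcal E$ that the conclusions of Proposition 6 hold are $\mathcal G$-measurable.

**Step 1: a martingale representation.** For $t\ge2$, write $\omega_t=\cos\varphi_t\,\omega_{t-1}+\eta_t$ and $\sigma_t=\|\eta_t\|=\sin\varphi_t$. Set $\eta_1=\omega_1$ and $\sigma_1=1$.

For $t\ge2$, consider the orthogonal map that fixes $\theta$ and $\omega_{t-1}$ and negates their orthogonal complement. Apply it to all examples in chunks $t,\dots,k$. This preserves the law of the data. By (F4), it applies the same map to $w_t,\dots,w_k$. It therefore leaves the past and all $(a_j,\rho_j,\varphi_j)$ unchanged, and it negates $\eta_t$. Hence $\mathbb E[\eta_t\mid\mathcal G,\mathcal F_{t-1}]=0$.

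Define $\mathcal G$-measurable coefficients by $R_{k+1}=0$ and
$$R_t=p_t\rho_t+\cos\varphi_{t+1}\,R_{t+1}.\tag{7}$$
Then $\bar b=\sum_tR_t\eta_t$, and
$$V:=\mathbb E[\|\bar b\|^2\mid\mathcal G]=\sum_tR_t^2\sigma_t^2=\sum_{t,t'}p_tp_{t'}\rho_t\rho_{t'}\prod_{\min(t,t')<j\le\max(t,t')}\cos\varphi_j.\tag{8}$$

If $X$ is centred and has fixed norm $x$, then $\mathbb E\|v+X\|^4\le\|v\|^4+6\|v\|^2x^2+x^4$. By induction, $\mathbb E[\|\bar b\|^4\mid\mathcal G]\le3V^2$. The Paley–Zygmund inequality gives $\mathbb P(\|\bar b\|^2\ge V/2\mid\mathcal G)\ge1/12$. Since $\operatorname{err}(\bar w)=\pi^{-1}\arctan(\|\bar b\|/\bar a)$, it follows that
$$\mathbb E[\operatorname{err}(\bar w)\mid\mathcal G]\asymp\min\{1,\sqrt V/\bar a\}.\tag{9}$$

**Step 2: an upper bound on $V$.** On $\mathcal E$ we have $|\cos\varphi_t|\le\exp(-q_t^2/(2Q^2))$. By Proposition 6(b), each complete block between $t$ and $t'$ contributes a factor of at most $e^{-c}$ to the product in (8). Hence
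$$V\le C\sum_{i,j}P_iP_je^{-c|i-j|}\le C\sum_jP_j^2.\tag{10}$$

**Step 3: a lower bound on $V$.** Fix $n\le k$ with $\alpha_n\ge C_*$. In this step, $P_j$ is the mass of the $j$th block of horizon $n$. Let $r$ be the total number of blocks if $\mu_n\ge\varepsilon$, and as in Proposition 6(c) otherwise. In both cases $r\asymp n\mu_n\asymp n/\ell_n$, and $J_1,\dots,J_r$ cover $(7n/8,n]$. We claim that on $\mathcal E$,
$$R_n^2+\sum_{j\le r}P_j^2\le CV.\tag{11}$$

Suppose $\mu_n\ge\varepsilon$. Apply Proposition 6(b) at horizon $\min\{n+1,k\}$. Up to that time, $\rho_t\ge q_t\ge c$ and $\sigma_t\ge q_t/Q\ge c$. So $\sum_{t\le n+1}R_t^2\le CV$ by (8). By (7), $cp_t\le|R_t|+|R_{t+1}|$ for $t\le n$. As $\ell_n\le1+1/\varepsilon$, this proves (11).

Suppose instead that $\mu_n<\varepsilon$. Proposition 6(c) then applies at horizon $n$ and at every later horizon. So $\cos\varphi_t>0$ from the start of $J_{r+1}$ onwards, and all terms in the expansion of (7) are nonnegative there. On $J_1,\dots,J_{r+1}$ we have $\cos\varphi_t\ge e^{-\sin^2\varphi_t}$, so the product of cosines over two adjacent blocks is at least $c$. Consequently,
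$$R_t\ge cP_j\quad(t\in J_{j+1},\ j\le r),\qquad R_t\ge cR_n\ge0\quad(t\in J_2).$$
Each of these blocks has $\sum_t\sigma_t^2\ge c$ by Proposition 6(b). Substituting into (8) proves (11).

**Step 4: part (i).** Take $n=k$. If $p$ is nondecreasing, then $P_1\ge P_2\ge\cdots$. The first $r$ blocks are a constant fraction of all blocks, so they carry a constant fraction of $\sum_jP_j^2$. By (10) and (11), $V\asymp\sum_jP_j^2$ on $\mathcal E$.

At least half of the mass of $p$ lies on $t\ge k/2$, so $\bar a\asymp A_k$. Now (9) gives the claimed order on $\mathcal E$. This order is at least $cd/N$, while the complement of $\mathcal E$ contributes at most $e^{-cd}\le1/N$. This proves (i).

**Step 5: part (ii).** Let $k_0=\lceil C_*d/S\rceil$, and work on $\mathcal E$. For $k_0\le n\le k$, Cauchy–Schwarz and (11) give
$$\sum_{7n/8<t\le n}p_ta_t\le CA_n\sqrt{rV}\le C\sqrt{VA_n\alpha_n}\le C\sqrt{VA_k\alpha_k}\,\sqrt{n/k}.$$
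Summing over $n=k,\lfloor7k/8\rfloor,\dots$ for as long as $n\ge k_0$, we get
$$\sum_{t\ge k_0}p_ta_t\le C\sqrt{VA_k\alpha_k}.\tag{12}$$

It remains to bound the early part $w^E=\sum_{t<k_0}p_tw_t=a^E\theta+b^E$, which we may assume is nonzero. It depends on fewer than $C_*d$ examples. By (F4), the law of its angle with $\theta$ is unchanged if $\theta$ is drawn uniformly from the sphere. Given the inputs and seeds, $w^E$ takes at most $2^{C_*d}$ values as the labels vary. Each value lies within angle $\gamma\le\pi/2$ of $\theta$ with probability at most $(\sin\gamma)^{d-1}$.

Taking $\gamma$ to be a small constant shows that typically $a^E\le C\|b^E\|$. By Markov's inequality, this event typically has conditional probability at least $1/2$ given $\mathcal G$. Since $a^E$ is $\mathcal G$-measurable, typically
$$(a^E)^2\le C\,\mathbb E[\|b^E\|^2\mid\mathcal G].$$
On the other hand,
$$b^E=\sum_{t<k_0}R_t\eta_t-\cos\varphi_{k_0}\,R_{k_0}\,\omega_{k_0-1}.$$
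By (8), and by (11) with $n=k_0$, its conditional second moment is at most $CV$. Hence $a^E\le C\sqrt V$.

Together with (12), this shows that typically $\bar a\le C\sqrt{VA_k\alpha_k}$. By (9),
$$\mathbb E\operatorname{err}(\bar w)\ge\frac c{\sqrt{A_k\alpha_k}}=\frac{c\,d}{\sqrt{S_{\rm eff}N}}.\qquad∎$$

## Appendix F: Proof of Theorem 3

Let $\gamma\le1/C_*$ be a small constant, to be fixed below. Put $L_t=\gamma tS/d$ and $t_0=\lceil Bd/(\gamma S)\rceil$, so that $B\le L_{t_0}\le2B$. If $k\le t_0$, then $N\le C\max\{d,S\}$ and Theorem 1 suffices. So assume $k>t_0$.

No rescaling occurs up to time $t_0$. Proposition 6(a) therefore gives $\rho_{t_0}\le C$ and $a_{t_0}\ge cB$, with constants independent of $\gamma$. Choose $\Gamma=2/c$. Fitting never decreases the $\theta$-component. So at the start of chunk $t>t_0$, after rescaling, this component is
$$\hat a\ge\Gamma a_{t_0}t/t_0\ge L_t.$$

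Define $r_t=L_{t+1}\rho_t/a_t$ for $t\ge t_0$. Then $r_{t_0}\le C$, again independently of $\gamma$. Let $Q$ be given by Lemma 5, for a constant $C'$ that bounds both $r_{t_0}^2$ and $\rho_*^2$.

For the analysis only, multiply the initial weights, the final weights and the coefficients $\lambda$ of chunk $t$ by $L_t/\hat a\le1$. This preserves (F1), (F3) and the nonnegativity of the margins. The scaled step starts at $L_t\theta+r_{t-1}\omega_{t-1}$. It ends at a point $w'$ parallel to $w_t$ whose $\theta$-component is at least $L_t$. Hence (4) gives
$$\Big(\frac t{t+1}\Big)^2r_t^2\le\|w'-L_t\theta\|^2\le r_{t-1}^2+(1+r_{t-1})\Big(Z_t(r_{t-1})-\frac1{\gamma t}\Big).$$

If $r_{t-1}\le Q$, the left side is at most $Q^2+3(1+Q)\le4Q^2$. So $r_t^2$ exceeds the left side by at most $12Q^2/t$. Choose $\gamma\le1/(12Q^2)$. Then
$$r_t^2\le r_{t-1}^2+(1+r_{t-1})Z_t(r_{t-1}).$$
Lemma 5, with $U_t=r_t^2$ and $\tau=t_0$, shows that typically $r_k\le Q$. Therefore
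$$\operatorname{err}(w_k)\le\rho_k/a_k\le Q/L_{k+1}\le Cd/N.\qquad∎$$
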